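# Error Amplification and Replay Length in Average-Reward Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

The Politex algorithm computes each policy from the average of all past action-value functions, but a practical implementation can keep only part of the past. We determine what this costs in uniformly mixing average-reward Markov decision processes (MDPs). Let $\gamma$ be the ergodicity coefficient and $H=1/(1-\gamma)$. Suppose that each policy is greedy, up to an error $\zeta$, for a weighted average of the last $M$ action-value functions. For $2\le M\le H$, we show that the best worst-case loss per step achievable by any choice of weights is
$$\zeta\cdot\exp\big(\Theta(\log^2(H/M))\big),$$
up to factors polynomial in $H$. Thus two functions suffice for a guarantee that is independent of the size of the MDP, while a guarantee polynomial in $H$ requires $H^{1-o(1)}$ of them. The lower bound extends to softmax updates with vanishing temperature and to replay buffers with random eviction.

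## 1 Introduction

Policy iteration with function approximation acts on inexact value functions, so its performance depends on how much it amplifies their errors. For discounted MDPs the amplification is polynomial in the horizon. For average-reward MDPs, one would like a similar bound in terms of the mixing time alone.

Politex (Abbasi-Yadkori et al., 2019) has such a guarantee. It plays a softmax policy based on the average of all earlier action-value functions, or Q-functions. Lazić et al. (2021) proved that its regret is $O(\sqrt T)$ when the ergodicity coefficient is bounded away from one and the average is estimated well. Since storing every Q-function is expensive, they proposed fitting the average on a replay buffer, which is capped when memory is limited. Their analysis concerns the full average. With a capped buffer, the algorithm instead becomes asymptotically greedy for an average of *recent* Q-functions.

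In this work, we ask how short this average can be. Let $H$ be the mixing parameter and $M$ the number of phases retained. Our contributions are the following.

1. **A lower bound for all weightings.** We construct an MDP with a cycle of suboptimal policies, each almost greedy for every one of the preceding $M$ Q-functions. The loss exceeds the error by a factor of $\exp(\Omega(\log^2(H/M)))/H$.
2. **A matching upper bound.** For any even $M\in[2,H]$, clearing the buffer every $M$ phases gives geometric convergence, with amplification $H^{O(1)}\exp(O(\log^2(H/M)))$. The bound involves no state count, action count or distribution mismatch coefficient.

The optimal amplification is therefore $H^{\Theta(\log H)}$ throughout the range $2\le M\le H^{0.99}$. It is polynomial in $H$ exactly when $M\ge H\exp(-O(\sqrt{\log H}))$. This identifies a benefit of long replay that is separate from averaging out noise, since the errors here are arbitrary and need not cancel.

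## 2 Setting and Notation

We consider finite MDPs $(\mathcal X,\mathcal A,r,P)$ with rewards in $[0,1]$. We call the distributions $P(\cdot|x,a)$ *rows*.

**Assumption 1 (Uniform mixing).** For some $H\ge2$, any two rows are within total variation distance $\gamma=1-1/H$.

This is the mixing assumption of Lazić et al. (2021), because the ergodicity coefficient of the state-action chain of any policy equals the largest distance between two rows. Equivalently, any two rows dominate a common measure of mass $1/H$.

For a function $u$ and a distribution $\mu$ on states, let $\mathrm{sp}(u)=\max u-\min u$ and $\mu u=\sum_x\mu(x)u(x)$. The transition matrix of a policy $\pi$ satisfies $\mathrm{sp}(P_\pi u)\le\gamma\,\mathrm{sp}(u)$ and has a unique stationary distribution $\mu_\pi$. The average reward $J_\pi$ and the value functions satisfy
$$Q_\pi(x,a)=r(x,a)-J_\pi+\sum_{x'}P(x'|x,a)V_\pi(x'),\qquad V_\pi(x)=Q_\pi(x,\pi),$$
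where $Q(x,\pi)=\sum_a\pi(a|x)Q(x,a)$. These equations determine $V_\pi$ up to a constant, and $\mathrm{sp}(V_\pi)\le H$. We fix an optimal policy $\pi_*$ that satisfies the optimality equation, so that $Q_*(x,a)\le V_*(x)$ (Puterman, 1994).

Write $A_{\pi'}(\pi)$ for the function $x\mapsto Q_{\pi'}(x,\pi)-V_{\pi'}(x)$. The Bellman equations give
$$A_{\pi'}(\pi)=J_\pi-J_{\pi'}+(I-P_\pi)(V_\pi-V_{\pi'}).\tag{1}$$
A policy $\pi$ is *$\zeta$-greedy* for $Q$ if $Q(x,\pi)\ge\max_aQ(x,a)-\zeta$ for all $x$.

## 3 Related Work

**Regret under uniform mixing.** Even-Dar et al. (2009) proposed running an online learning algorithm in every state. Politex and the analysis of Lazić et al. (2021) build on this approach. If each Q-function has uniform error at most $\varepsilon$, their regret decomposition bounds the average loss over $K$ phases by $2\varepsilon+O(K^{-1/2})$. The argument uses the sum over all phases.

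**Error propagation.** The polynomial bound for discounted approximate policy iteration is classical (Bertsekas and Tsitsiklis, 1996). If all rows dominate a single common measure, the average-reward problem reduces to a discounted one (Ross, 1968). Assumption 1 gives only pairwise overlap, and our construction exploits this difference. For average-reward problems, Murthy et al. (2023) bound the amplification using the inverse of the smallest stationary probability, and Arda and Eryilmaz (2026) use a mismatch coefficient between stationary distributions. Assumption 1 bounds neither quantity. Dekker (1987) showed that ties can prevent the value functions of policy iteration from converging in unichain MDPs with compact action sets.

**Finite memory.** Vieillard et al. (2020) study how regularization averages errors, and Scherrer (2014) trades memory against amplification using nonstationary policies. Closest to our question is StaQ (Davey et al., 2025), which keeps the last $M$ Q-functions and converges in entropy-regularized MDPs when $M$ is large enough. These works treat discounted problems. We know of no earlier lower bound on amplification as a function of replay length under uniform mixing.

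**Techniques.** We prescribe a trajectory and then build an instance consistent with it, as in interpolation arguments for first-order methods (Taylor et al., 2017). The construction uses the extension formula of McShane (1934). Lemma 3(c) is a form of the follow-the-leader inequality (Kalai and Vempala, 2005).

## 4 Algorithm

We study the following schema.

> **Algorithm 1: Policy iteration with a window of $M$ phases**
>
> Let $\pi_0$ be the uniform policy. For $k=0,1,\dots$:
> 1. Execute $\pi_k$ for one phase.
> 2. Choose weights $w_{k,i}\ge0$ that sum to one over $\max(0,k-M+1)\le i\le k$.
> 3. Let $\pi_{k+1}$ be any $\zeta_k$-greedy policy for $\bar Q_k=\sum_iw_{k,i}Q_{\pi_i}$.

The error $\zeta_k$ accounts for both estimation and regularization. If $\|\widehat Q_k-\bar Q_k\|_\infty\le\varepsilon$, then the softmax of $\widehat Q_k$ at temperature $\lambda$ is $(2\varepsilon+\lambda\log|\mathcal A|)$-greedy for $\bar Q_k$.

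A *rule* specifies the weights, which may depend on the state and on the whole history. Define the optimal amplification by
$$\mathrm{Amp}(H,M)=\inf_{\text{rules}}\ \sup\ \limsup_{K\to\infty}\frac1{K\zeta}\sum_{k<K}(J_*-J_{\pi_k}).$$
The supremum is over MDPs satisfying Assumption 1, over $\zeta>0$, and over runs with $\zeta_k=\zeta$. With phases of equal length, this is the pseudo-regret per step divided by the error.

**Theorem 1 (Optimal amplification).** There are absolute constants $c,C>0$ such that, for $2\le M\le H$,
$$H^{-C}\exp\big(c\log^2(H/M)\big)\le\mathrm{Amp}(H,M)\le H^{C}\exp\big(C\log^2(H/M)\big).$$

We prove the lower bound in Section 5 and the upper bound in Section 6. Section 7 applies them to specific implementations.

The condition $M\ge2$ is necessary. On the states $\mathbb Z_3$, let "back" pay $1$ and move uniformly to $\{x-1,x\}$, and let "forward" pay $0$ and move uniformly to $\{x,x+1\}$. Here $H=2$ and $J_*=1$. The policy that goes forward only at $t$ has average reward $1/2$ and values $0,1,2$ at $t,t+1,t+2$. The policy that goes forward only at $t+1$ is exactly greedy for it. So with $M=1$ the iteration can cycle forever, and Step 4 below shows how to enter such a cycle from the uniform policy.

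## 5 Lower Bound

**Theorem 2 (A cycle for all weightings).** Let $M\ge1$ and $\alpha\ge2$ be integers, let $H\ge2M\cdot32^\alpha$, and let $0<\zeta\le2^{-\alpha^2}/H$. There is an MDP satisfying Assumption 1, with all transition probabilities positive, and there are policies $\pi_0,\pi_1,\dots$, with $\pi_0$ uniform, such that for every $k\ge0$:

1. $\pi_{k+1}$ is $\zeta$-greedy for each $Q_{\pi_i}$ with $k-M<i\le k$, and is $2^{\alpha^2}\zeta$-greedy for every other $Q_{\pi_i}$;
2. $J_*-J_{\pi_k}\ge2^{\alpha^2}\zeta/H$.

By the first property, this sequence is a run of every rule. Taking $\alpha=\lfloor\frac15\log_2\frac H{2M}\rfloor$ gives the lower bound in Theorem 1 when $H/M\ge2048$. For smaller $H/M$ it follows from $\mathrm{Amp}\ge1$, which holds already for one-state MDPs.

The idea is to identify a state with the sequence of values it takes under successive policies. All these sequences rise by one per period, so the value functions repeat up to a constant. For the average reward to stay fixed, the states visited at time $t$ should have nearly flat sequences around $t$. Uniform mixing forces any two policies to visit common states, so we need sequences that are flat at any two given times. Flatness of order $\alpha$ at two times will cost a factor $2^{O(\alpha)}$ in $H$, and will reduce the error to $2^{-\alpha^2}$.

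### 5.1 Profiles

Set
$$L=2^\alpha,\quad N=LM,\quad p=\frac1{2L^3N},\quad f(d)=\frac1{4L}\Big(\frac dN\Big)^\alpha,\quad z=f(2M)=\frac{2^{-\alpha^2}}4 .$$
For $d,d'\ge0$, convexity gives
$$f(d)+f(d')\le f(d+d')\le\tfrac L2\big(f(d)+f(d')\big).\tag{2}$$
For $c\in[1,2]$ and $d\in\mathbb Z$, let
$$g_c(d)=\lfloor d/N\rfloor+c\,f(d\bmod N).$$
This function is superadditive. If two residues sum to less than $N$, this follows from (2). Otherwise the integer part gains $1\ge2cf(N)$.

Let $\mathcal K_c$ be the set of functions $v:\mathbb Z\to\mathbb R$ with $v(s)-v(t)\ge g_c(s-t)$ for all $s,t$. Equivalently,
$$v(t+N)=v(t)+1,\qquad v(t+d)-v(t)\ge c\,f(d)\quad(0\le d<N).$$
The set $\mathcal K_c$ is convex, and it is closed under time shifts, addition of constants and finite maxima. It contains $g_c$ by superadditivity.

We call the members of $\mathcal K_1$ *profiles*. They are nondecreasing, and the difference of two profiles is $N$-periodic with span at most one.

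**Lemma 1 (Flatness at two times).** For any integers $m,m'$ there is a profile $h_{m,m'}$, depending only on the unordered pair of residues modulo $N$, such that
$$h_{m,m'}(s+d)-h_{m,m'}(s)\le4L^2f(d)\qquad\text{for }s\in\{m,m'\},\ d\ge0.$$

*Proof.* Choose representatives, exchanging their names if necessary, with $m\le m'\le m+N/2$. Define
$$h(s)=\begin{cases}Lf(s-m),&m\le s\le m',\\ Lf(m'-m)+Lf(s-m'),&m'\le s<m+N,\end{cases}$$
and extend by $h(s+N)=h(s)+1$.

An interval inside $[m,m+N)$ splits at $m'$ into parts of lengths $d,d'\ge0$. By (2), $h$ rises on it by at least $L(f(d)+f(d'))\ge f(d+d')$. Also $h\le Lf(N)=1/4$ on $[m,m+N)$, so the jump at $m+N$ is at least $3/4\ge f(N)$. Hence $h$ is a profile.

For $d<N/2$, the rise from $m$ or $m'$ is at most $Lf(d)$. For $d\ge N/2$, it is at most $\lceil d/N\rceil\le(2d/N)^\alpha=4L^2f(d)$. ∎

The next lemma fits a function with strictly more growth than required between a profile and its shift. This slack will absorb the transitions that we add for mixing.

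**Lemma 2 (Envelope).** For every profile $x$ there is $Y\in\mathcal K_{1+1/N}$ with
$$\tfrac12\big(x(s)+x(s+1)\big)\le Y(s)\le x(s+1)\qquad\text{for all }s.$$

*Proof.* Let $Y^0(s)=\max_t[x(t)+g_{1+2/N}(s-t)]$. The expression is periodic in $t$, so this is a finite maximum and $Y^0\in\mathcal K_{1+2/N}$. Taking $t=s$ gives $Y^0\ge x$.

We have $(1+2/N)f(d)\le f(d+1)$ for $0\le d\le N-2$, and $(1+2/N)f(N-1)\le1$. Therefore $g_{1+2/N}(d)\le g_1(d+1)$ for all $d$, which gives $Y^0(s)\le x(s+1)$. Take $Y(s)=\frac12(Y^0(s)+x(s+1))$. ∎

### 5.2 Proof of Theorem 2

We first allow arbitrary real rewards and rescale them at the end.

**Step 1: States.** For a profile $u$, let $\bar u=\frac1N\sum_{s=0}^{N-1}u(s)$. The profiles with $\bar u=0$ form a nonempty bounded polytope. Let $\mathcal X$ be its set of vertices, and define $V_s(x)=x(s)$. For each profile $u$, fix a distribution $[u]$ on $\mathcal X$ with barycenter $u-\bar u$.

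We specify an action at a state by writing a function $F$ as a convex combination $\sum_i\lambda_iu_i$ of profiles plus a constant. The action has row $\sum_i\lambda_i[u_i]$ and reward $\bar F$. Consequently
$$r(x,a)+\sum_{x'}P(x'|x,a)V_s(x')=F(s)\qquad\text{for all }s.\tag{3}$$

**Step 2: The cycling actions.** Fix a state $x$ with envelope $Y$, and fix $t\in\{0,\dots,N-1\}$. We construct an action $t$ whose function $F_t$ satisfies
$$F_t(t)=x(t),\qquad F_t\le Y+2z,\qquad F_t(s)\ge Y(s)-2z\quad(t-M\le s<t).\tag{4}$$

Let $m$ be the multiple of $M$ in $(t-2M,t-M]$, and put
$$\psi_t=\frac1L\sum_{m'\in\{0,M,\dots,N-M\}}\big(h_{m,m'}-h_{m,m'}(m)\big).$$
Lemma 1 and (2) give
$$0\le p\,\psi_t(s)\le\frac{f((s-t)^+)+z}{N}\qquad(s\ge t-M).\tag{5}$$

On $I=\{t-M,\dots,t\}$, define $y(i)=Y(i)$ for $i<t$ and $y(t)=x(t)$. By Lemma 2, $y$ is nondecreasing and $y\le Y$. Let
$$G(s)=\max_{i\in I}\big[y(i)+(1-p)g_1(s-i)\big].$$
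Then $G/(1-p)$ is a profile. We bound $G$ over one period.

Suppose first that $s\in I$. The term $i=s$ equals $y(s)$, and each term with $i<s$ is at most $y(s)+z$. For $i>s$, put $d=N-(i-s)\ge N/2$. Then $g_1(s-i)=f(d)-1$, and
$$y(i)\le Y(i)\le Y(s+N)-(1+\tfrac1N)f(d)=y(s)+1-(1+\tfrac1N)f(d).$$
So this term is at most $y(s)+p-f(d)/N$. This is at most $y(s)$, because $f(d)\ge1/(4L^2)$. Together with (5), we obtain
$$y(s)\le G(s)+p\psi_t(s)\le y(s)+2z\qquad(s\in I).$$

Suppose next that $t<s<t-M+N$. For each $i\in I$ we have $0<s-i<N$, so $Y(i)+f(s-i)\le Y(s)-f(s-t)/N$. By (5),
$$G(s)+p\psi_t(s)\le Y(s)+z.$$

Now set $F_t=G+p\psi_t-c_0$, where $c_0\in[0,2z]$ is chosen so that $F_t(t)=x(t)$. Since $F_t-Y$ is periodic, (4) follows. The row of this action is
$$(1-p)\Big[\frac G{1-p}\Big]+\frac pL\sum_{m'}[h_{m,m'}].$$

**Step 3: A better action, and mixing.** Add an action $\star$ with
$$F_\star=(1-p)Y+p\psi_0-p\max(\psi_0-Y),$$
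where $\psi_0$ is expanded into the profiles $h_{m,m'}$ as above. Then $Y-p\le F_\star\le Y$. Since $\bar x=0$, Lemma 2 shows that its reward is at least $\frac1{2N}-p\ge\frac1{4N}$ at every state.

Two rows built from the multiples $m$ and $m'$ both dominate $\frac pL[h_{m,m'}]$. This measure has mass $p/L=1/(2ML^5)\ge1/H$, so Assumption 1 holds.

Let $\pi_k$, for $k\ge1$, play action $k\bmod N$ at every state. By (3) and (4), it has average reward $0$, value function $V_k$, and $Q_{\pi_k}(x,a)=F_a(k)$. By (4), $\pi_{k+1}$ is $4z$-greedy for $F_a(i)$ whenever $k-M<i\le k$. It is $(1+4z)$-greedy for every other $i$, because $Y-F_t$ has span at most one. Meanwhile, always playing $\star$ earns at least $1/(4N)$.

**Step 4: Initialization and scaling.** Add a last action $\bot$ with the same row as $\star$ and with $F_\bot=F_\star-c(x)$, where
$$c(x)=N+2+\big(F_\star(0)-x(0)\big)+\sum_{a\ne\bot}\big(F_a(0)-x(0)\big).$$
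Each of the $N+2$ differences lies in $[-1,1]$, so $0\le c(x)\le2N+4$. Thus $\bot$ is never better than $\star$, and the conclusions of Step 3 still hold.

The average of $F_a(0)$ over all actions is now $x(0)-1$. Hence the uniform policy $\pi_0$ has average reward $-1$ and value function $V_0$, and its Q-function is $F_a(0)$ up to a constant.

All rewards lie in $[-2N-4,1]$. Multiply them by $2^{\alpha^2}\zeta/2\le1/(2H)$ and shift them into $[0,1]$. The two greediness bounds become $\zeta/2$ and a number less than $2^{\alpha^2}\zeta$. The gap becomes at least $2^{\alpha^2}\zeta/(8N)$, and $8N<H$. So both claims hold with strict inequalities.

Finally, mix every row with a small multiple of the uniform distribution. This preserves Assumption 1. Only finitely many policies are involved, and their average rewards and advantages are continuous in the transition probabilities, so it also preserves both claims. ∎

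## 6 Upper Bound

Let $M$ be even, with $2\le M\le H$. Divide the phases into blocks of length $M$, and call the multiples of $M$ *block starts*. The *clearing rule* averages uniformly over the phases of the current block:
$$\bar Q_k=\frac1{k-b+1}\sum_{i=b}^kQ_{\pi_i},\qquad b=M\lfloor k/M\rfloor .$$
For $M=2$, it alternates between the latest Q-function and the average of the latest two.

**Theorem 3 (Convergence of the clearing rule).** Let Assumption 1 hold. There is $B\le H^C\exp(C\log^2(H/M))$, depending only on $H$ and $M$, such that with $\rho=1-1/B$ and any initial policy,
$$J_*-J_{\pi_k}\le4\rho^k+20M\sum_{i<k}\rho^{k-i}\zeta_i .$$

This gives $\mathrm{Amp}(H,M)\le20MB$. For odd $M$ we use blocks of length $M-1$, which completes Theorem 1.

From now on, the subscript $k$ stands for $\pi_k$. Let $\Delta_k=J_*-J_k$ and $W_k=\mathrm{sp}(V_k-V_*)$. Choose the additive constants in the value functions so that
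$$D_k:=V_{k+1}-V_k\quad\text{satisfies}\quad\min D_k=0 .$$
In particular, $V_k$ is nondecreasing in $k$.

Let $\Lambda=32H/M$, let $n$ be the least integer with $2^n\ge16\Lambda$, and let $K_0=(2^n+1)M$. Then $512H\le K_0\le1025H$. We analyze phases $0,\dots,K_0$ in terms of
$$e_k=M\zeta_k,\qquad\delta=\sum_{k<K_0}\big(|J_{k+1}-J_k|+e_k\big).$$
Put $e'_k=0$ if $k$ is a block start, and $e'_k=e_{k-1}$ otherwise.

**Lemma 3 (Approximate improvement).** Let $b$ be a block start and $b\le k<K_0$. Then:

- (a) $J_{k+1}-J_k\ge-e_k-e'_k$;
- (b) $P_{k+1}D_k\le D_k+\delta$;
- (c) $\sum_{i=b}^kA_i(\pi)\le V_{k+1}-V_b+\delta$ for every policy $\pi$;
- (d) $\sum_{i=k}^{b+M-1}A_i(\pi_{b+M})\ge-\delta$ if $k<b+M$.

*Proof.* Within the block starting at $b$, let $S_k(\pi)=\sum_{i=b}^kA_i(\pi)$ and $Z_k=S_k(\pi_{k+1})$, with $S_{b-1}=Z_{b-1}=0$. Greediness gives $S_k(\pi)\le Z_k+e_k$ for every $\pi$. Since $A_k(\pi_k)=0$,
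$$Z_{k-1}\le Z_k+e_k,\qquad A_k(\pi_{k+1})\ge Z_k-Z_{k-1}-e'_k\ge-e_k-e'_k.\tag{6}$$
By (1), $A_k(\pi_{k+1})=J_{k+1}-J_k+D_k-P_{k+1}D_k$. This gives (b), and averaging under $\mu_{k+1}$ gives (a).

Summing (6) and using $P_{i+1}D_i\ge0$, we get
$$S_k(\pi)\le\sum_{i=b}^k\big(A_i(\pi_{i+1})+e_i\big)\le\sum_{i=b}^k\big(D_i+|J_{i+1}-J_i|+e_i\big).$$
Adding these bounds over consecutive blocks gives (c).

The sum in (d) equals $Z_{b+M-1}-S_{k-1}(\pi_{b+M})\ge Z_{b+M-1}-Z_{k-1}-e'_k$. By (6), this is at least $-\delta$. ∎

The main step is the following lemma, which we prove in the appendix. It says that the value error contracts unless the average reward changes appreciably.

**Lemma 4 (Contraction).** There is $B_1$ with $2H\le B_1\le H^C\exp(C\log^2(H/M))$, depending only on $H$ and $M$, such that
$$W_{K_0}+\Delta_{K_0}\le W_0/4+B_1\delta .$$

*Proof of Theorem 3.* By Lemma 3(a), $\delta\le\Delta_0-\Delta_{K_0}+5M\sum_{k<K_0}\zeta_k$. Let $\Phi_k=W_k+(B_1+1)\Delta_k$. Lemma 4 gives
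$$\Phi_{K_0}\le\frac{B_1}{B_1+1}\Phi_0+5MB_1\sum_{k<K_0}\zeta_k .$$
The same inequality holds on each later interval of $K_0$ phases, and $\Phi_0\le2(B_1+1)$.

Let $\rho_0=(B_1/(B_1+1))^{1/K_0}$, so that $\rho_0^{-K_0}\le2$. For $t=K_0\lfloor k/K_0\rfloor$, iterating gives
$$\Delta_t\le\frac{\Phi_t}{B_1+1}\le4\rho_0^k+20M\sum_{i<t}\rho_0^{k-i}\zeta_i .$$
By Lemma 3(a), $\Delta_k\le\Delta_t+2M\sum_{t\le i<k}\zeta_i$. The theorem follows with $B=K_0(B_1+1)$, since $\rho_0\le1-1/B$. ∎

## 7 Practical Implementations

The first three paragraphs below use the MDP of Theorem 2, whose policy sequence we now denote by $\pi_k^\circ$.

**Softmax with a capped buffer.** Lazić et al. (2021) use the update $\pi_{k+1}\propto\exp(\eta(k+1)\widehat Q_k)$. Fix any $\eta>0$ and any rule with window $M$, and let
$$\widehat Q_k(x,a)=\sum_iw_{k,i}Q_{\pi_i^\circ}(x,a)+\big(\zeta+(k+1)^{-1/2}\big)\mathbf 1\{a=\pi_{k+1}^\circ(x)\}.$$
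At each state, $\pi_{k+1}$ deviates from $\pi_{k+1}^\circ$ with probability at most $|\mathcal A|e^{-\eta\sqrt{k+1}}$. Under the normalization $\mu_\pi V_\pi=0$, both $J_\pi$ and $Q_\pi$ are smooth on the compact set of policies, and hence Lipschitz. It follows that
$$\|\widehat Q_k-\bar Q_k\|_\infty\le\zeta+O(k^{-1/2}),\qquad\liminf_k\,(J_*-J_{\pi_k})\ge2^{\alpha^2}\zeta/H,$$
where the implicit constant depends on the MDP and on $\eta$.

**Random eviction.** Evicting data at random from a buffer that holds $m$ phases gives weights that decay geometrically, with ratio $1-1/m$. Take $M=m\alpha^2$. The phases outside the window then have total weight at most $e^{-\alpha^2}$. By Theorem 2, $\pi_{k+1}^\circ$ is $2\zeta$-greedy for the full geometric average. The amplification is therefore at least $\exp(\Omega(\log^2(H/m)))/H$ for large $H/m$.

**Stored Q-functions.** Suppose that each estimate is stored once, and the policy is exactly greedy for an average of the last $M$ estimates, with weights nonincreasing in age. The lower bound then holds for a single critic fixed in advance.

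In the estimate of $Q_{\pi_i^\circ}$, subtract $2\zeta\cdot((t-i-1)\bmod N)$ from action $t$, and subtract $2\zeta N$ from $\star$ and $\bot$. For $1\le d<N$, the $d$ newest estimates have total weight at least $\min(1,d/M)$. So the average penalty of action $k+1-d$ exceeds that of action $k+1$ (both taken modulo $N$) by at least
$$2\zeta\big(N\min(1,d/M)-d\big)\ge2\zeta .$$
The excess for $\star$ and $\bot$ is also at least $2\zeta$. Hence $\pi_{k+1}^\circ$ is the unique greedy policy. A critic with error at most $\varepsilon=H\zeta$ thus causes a loss of at least $2^{\alpha^2}\varepsilon/H^2$ in every phase.

**Square-root regret with two Q-functions.** Use the clearing rule with $M=2$ and phase lengths $\tau_k=\lceil q^k\rceil$, where $q=1+1/(2B)$. Suppose that each $Q_{\pi_k}$ is estimated with uniform error at most $c/\sqrt{\tau_k}$, and act greedily on the averaged estimates. Then $\zeta_k=O(cq^{-k/2})$. Since $q\rho\le1-1/(2B)$, Theorem 3 gives
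$$\sum_{k\le K}\tau_k\Delta_k=O\Big(B+cB\sum_{i<K}q^{i/2}\Big)=O\big(B+cB^{3/2}\sqrt T\big)$$
for any $T\ge\sum_{i<K}\tau_i$. Under this estimation guarantee, $\sqrt T$ pseudo-regret needs only two stored functions, with $B=H^{O(\log H)}$.

## 8 Discussion

We have determined how error amplification depends on replay length under the mixing assumption of Lazić et al. (2021). One Q-function gives no bound, two give a quasi-polynomial bound, and a polynomial bound requires a number of phases close to the mixing time. The constants in the exponent and the polynomial factors remain unmatched.

The lower bound concerns worst-case errors and updates that are greedy or become greedy. It does not cover a temperature held above the error level, or a separate policy network that carries information between phases. The construction may use exponentially many states in $H$, and it does not impose the feature excitation condition used for linear value functions. In the linear case the full average can be stored exactly, so the memory question does not arise.

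# Appendix

## A Preliminaries

Call a set of states *thick* if every row gives it mass at least $1/(2H)$. For a function $u$ on states, define
$$\Gamma(u)=\max\{\theta:\ \{u\ge\theta\}\text{ is thick}\}.$$
The functional $\Gamma$ is monotone and commutes with the addition of constants.

**Lemma 5.**

- (a) For any $u,u'$, some state satisfies both $u\le\Gamma(u)$ and $u'\le\Gamma(u')$. In particular, $\min(u+u')\le\Gamma(u)+\Gamma(u')$.
- (b) If $u\ge0$ and $\nu$ is a mixture of rows, such as $P_\pi(\cdot|x)$ or $\mu_\pi$, then $\Gamma(u)\le2H\,\nu u$.

*Proof.* Some row gives $\{u>\Gamma(u)\}$ mass less than $1/(2H)$, and some row does the same for $\{u'>\Gamma(u')\}$. These two rows dominate a common measure of mass $1/H$, so the two sets cannot cover $\mathcal X$. This proves (a). Part (b) is Markov's inequality. ∎

## B Bounding the Growth of the Value Functions

We use the notation of Section 6. In addition, write
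$$j=M/2,\qquad\Sigma=\max(V_{K_0}-V_0),\qquad\Gamma_{t,s}=\Gamma(V_s-V_t).$$
We first bound $\Gamma_{t,s}$ over one block, and then extend the bound by repeated doubling.

**Lemma 6 (One block).** For every block start $b<K_0$ and every integer $\ell\ge1$,
$$\Gamma_{b,b+M}\le\beta:=10MH^2\big(4M\ell\delta+\gamma^\ell\Sigma\big).$$

*Proof.* Let $\pi=\pi_{b+M}$ and $\mu=\mu_\pi$. For $b\le k\le b+M$, define $R_k=\delta+\sum_{i=k}^{b+M-1}A_i(\pi)$. These functions are nonnegative by Lemma 3(d), and $\mu R_k\le(M+1)\delta$ by (1). Since $A_k(\pi)=R_k-R_{k+1}$, we get $\mu|A_k(\pi)|\le2(M+1)\delta$ for $b\le k<b+M$.

By (1), the function $v_k=V_{b+M}-V_k$ therefore satisfies $\mu|v_k-P_\pi v_k|\le(2M+3)\delta\le4M\delta$. The operator $P_\pi$ is nonexpansive in $L^1(\mu)$, and $|P_\pi^\ell v_k-\mu v_k|\le\gamma^\ell\Sigma$. Hence
$$\mu|v_k-\mu v_k|\le\xi:=4M\ell\delta+\gamma^\ell\Sigma .$$

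Since $D_k=v_k-v_{k+1}$, Lemma 5(b) gives $\Gamma(|D_k-\mu D_k|)\le4H\xi$. Applying Lemma 3(b) at a zero of $D_k$, followed by Lemma 5(b), gives $\Gamma(D_k)\le2H\delta$. By Lemma 5(a),
$$\mu D_k\le4H\xi+2H\delta\le5H\xi .$$
Summing over the block gives $\mu(V_{b+M}-V_b)\le5MH\xi$. A final application of Lemma 5(b) proves the claim. ∎

The next lemma shows that an increase on a thick set reaches every state within half a block, at the cost of a factor $\Lambda=32H/M$.

**Lemma 7 (Propagation).** Let $\pi\in\{\pi_*,\pi_0,\dots,\pi_{K_0}\}$, and let $u_k=V_k-V_\pi+c$ for a constant $c$. Let $b<K_0$ be a block start with $u_b\ge0$. Then for $s\in\{b,b+j\}$,
$$\Gamma(u_s)\le\Lambda\big(\min u_{s+j}+M\delta\big).$$

*Proof.* By (1), $A_i(\pi)\ge P_\pi u_i-u_i-\delta$. Put $U_k=\sum_{i=b}^ku_i\ge0$. Lemma 3(c) then gives
$$U_{k+1}\ge P_\pi U_k-(M+1)\delta\qquad(b\le k<b+M).$$
Let $\theta=\Gamma(u_s)\ge0$ and $m_i=\min U_{s+i}$. On the thick set $\{u_s\ge\theta\}$ we have $U_{s+i}\ge(i+1)\theta$. Therefore, for $0\le i<j$,
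$$m_{i+1}\ge\Big(1-\frac1{2H}\Big)m_i+\frac{(i+1)\theta}{2H}-(M+1)\delta .$$
Since $j\le H/2$, we have $(1-\frac1{2H})^j\ge3/4$. Iterating gives
$$(M+1)\min u_{s+j}\ge m_j\ge\frac{3j(j+1)\theta}{16H}-j(M+1)\delta .$$
As $M+1\le2(j+1)$, it follows that $\min u_{s+j}+j\delta\ge3M\theta/(64H)\ge\theta/\Lambda$. ∎

**Lemma 8 (Doubling).** There is $B_0$ with $46H\le B_0\le H^C\exp(C\log^2(H/M))$, depending only on $H$ and $M$, such that
$$\Gamma_{0,K_0-M}+\Gamma_{K_0-M,K_0}\le\Sigma/32+B_0\delta .$$

*Proof.* Let $t<m<s\le K_0-M$ be block starts, and note that $M\delta\le\beta$. Apply Lemma 7 first with $\pi=\pi_m$ and then with $\pi=\pi_t$. Using Lemmas 5(a) and 6, we obtain
$$\begin{aligned}
\Gamma_{m,s+j}&\le\Lambda\big(\min(V_{s+M}-V_m)+\beta\big)\le\Lambda(\Gamma_{m,s}+2\beta),\\
\Gamma_{t,s}&\le\Lambda\big(\min(V_{s+j}-V_t)+\beta\big)\le\Lambda(\Gamma_{t,m}+\Gamma_{m,s+j}+\beta).
\end{aligned}$$
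Thus $\Gamma_{t,s}\le\Lambda^2(\Gamma_{t,m}+\Gamma_{m,s}+3\beta)$. By induction from Lemma 6,
$$\Gamma_{t,t+2^iM}\le(5\Lambda^2)^i\beta\qquad\text{whenever }t+2^iM\le K_0-M .$$
Since $K_0-M=2^nM$, the sum in the lemma is at most $2(5\Lambda^2)^n\beta$.

Choose the least $\ell\ge1$ with $20MH^2(5\Lambda^2)^n\gamma^\ell\le1/32$, and set $B_0=80M^2H^2\ell(5\Lambda^2)^n$. We have $n=O(\log\Lambda)$ and $\ell=O(H(\log H+\log^2\Lambda))$, which gives the stated bound on $B_0$. ∎

## C Proof of Lemma 4

Let $\mathrm{hi}_k$ and $\mathrm{lo}_k$ be the maximum and minimum of $V_k-V_*$. Both are nondecreasing in $k$, and $W_k=\mathrm{hi}_k-\mathrm{lo}_k$. Let $\Delta=\max_{k\le K_0}\Delta_k$.

**Bounding the gap.** Apply Lemma 3(c) with $\pi=\pi_*$ and average under $\mu_*$. This gives $\sum_{k<K_0}\Delta_k\le\Sigma+\delta$. The gaps differ from one another by at most $\delta$, and $K_0\ge512H$, so
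$$H\Delta\le\Sigma/512+2H\delta .\tag{7}$$

**Bounding the maximum.** Let $y_k=\mathrm{hi}_k-(V_k-V_*)\ge0$. Since $A_*(\pi_k)\le0$, equation (1) gives $P_ky_k\le y_k+\Delta$. Evaluating at a zero of $y_k$ and using Lemma 5(b), we get $\Gamma(y_k)\le2H\Delta$.

Lemma 5(a), applied to $y_s$ and $V_s-V_t$, now gives $\mathrm{hi}_s\le\mathrm{hi}_t+\Gamma_{t,s}+2H\Delta$. Using this on the two intervals in Lemma 8,
$$\mathrm{hi}_{K_0}-\mathrm{hi}_0\le4H\Delta+\Sigma/32+B_0\delta .\tag{8}$$
Since $\Sigma\le\mathrm{hi}_{K_0}-\mathrm{lo}_0$, equations (7) and (8) imply
$$\Sigma\le2W_0+4B_0\delta .\tag{9}$$

**Bounding the minimum.** Let $\theta=\Gamma(V_0-V_*)$. Lemma 5(a), applied to $y_0$ and $V_0-V_*$, gives
$$\mathrm{hi}_0-\theta\le2H\Delta .\tag{10}$$
For each block start $b<K_0$, apply Lemma 7 with $\pi=\pi_*$, $s=b$ and $c=-\mathrm{lo}_b$. By monotonicity,
$$\theta-\mathrm{lo}_{K_0}\le\Gamma(V_b-V_*)-\mathrm{lo}_b\le\Lambda\big(\mathrm{lo}_{b+M}-\mathrm{lo}_b+M\delta\big).$$
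Average over the $K_0/M\ge16\Lambda$ blocks and use $\mathrm{lo}_{K_0}-\mathrm{lo}_0\le\Sigma$. This gives
$$\theta-\mathrm{lo}_{K_0}\le\Sigma/16+32H\delta .\tag{11}$$

Adding (8), (10) and (11), and then using (7) and (9), we obtain
$$W_{K_0}+\Delta_{K_0}\le7H\Delta+\frac{3\Sigma}{32}+(B_0+32H)\delta\le\frac\Sigma8+2B_0\delta\le\frac{W_0}4+3B_0\delta .$$
The lemma follows with $B_1=3B_0$. ∎
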